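\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\DB}{D_{\mathrm{B}}}
\newcommand{\ld}{\mathrm{logdet}}

\title{A sharp Log-Determinant inequality for log-concave measures on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

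\begin{document}
\maketitle

\begin{abstract}
The R\'enyi divergences between centered Gaussian measures are Log-Determinant divergences between their covariance operators. We show that one half of this correspondence holds for all log-concave measures. The Bhattacharyya distance between two log-concave probability measures on a separable Hilbert space is at least one quarter of the Bhattacharyya distance between the centered Gaussian measures with the same covariance operators, and the constant $1/4$ is optimal. More precisely, for two non-degenerate log-concave measures that are not mutually singular, each symmetrized R\'enyi divergence of order in $[0,1]$ is bounded below by the centered Gaussian formula, evaluated at the square root of the relative covariance operator. The constant is again optimal. For the unsymmetrized divergences, including the Kullback-Leibler divergence, we obtain this bound up to a factor $27/32$, and without loss when the covariance operators are ordered. As consequences, the Feldman-H\'ajek conditions are necessary for the non-singularity of such measures, and the Brunn-Minkowski inequality for convex bodies has a dimension-free stability estimate in terms of covariance matrices. The proof is based on a pair of transport maps solving a coupled K\"ahler-Einstein system.
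\end{abstract}

\section{Introduction}

The subject of this paper is how much two covariance operators reveal about the divergence between the underlying probability measures on a Hilbert space $\Hc$.

For Gaussian measures the answer is complete. Up to a factor $2$, the Alpha Log-Determinant (Log-Det) divergences between positive definite matrices \cite{CM} are the R\'enyi and Kullback-Leibler divergences between centered Gaussian measures on $\R^n$. Minh \cite{Minh17} extended the Log-Det divergences to regularized covariance operators $C+\gamma I$ on $\Hc$. In \cite{Minh19} he proved that, as $\gamma\to0$, they recover the true divergences between Gaussian measures satisfying the equivalence conditions of Feldman and H\'ajek \cite{Feldman,Hajek}.

Log-Det divergences are also applied to data that are not Gaussian. Without some assumption on the measures they then give no information, since the mixture $(1-\eps)\mu+\eps\mu'$ is close to $\mu$ in Hellinger distance and can have an arbitrarily large covariance. We show that log-concavity is a sufficient assumption, and we find the exact loss relative to the Gaussian case. The log-concave class contains the Gaussian measures, the uniform measures on convex bodies, the Besov priors with exponent $p\geq1$, and the posteriors obtained from these with a log-concave likelihood.

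\medskip
{\bf Contributions}.
\begin{enumerate}
\item For any two log-concave probability measures $\mu,\nu$ on $\Hc$, with covariance operators $C_0,C$, the Bhattacharyya distance satisfies
\begin{align}\label{eq:intro}
\DB(\nu\|\mu)\geq\frac14\,\DB\big(\Nc(0,C)\,\|\,\Nc(0,C_0)\big),
\end{align}
and $1/4$ is the best constant. This follows from a stronger inequality, also with the best constant, for all symmetrized R\'enyi divergences of order $0\leq r\leq1$. In particular, two non-degenerate log-concave measures are mutually singular unless their means and covariance operators satisfy the Feldman-H\'ajek conditions.

\item For each unsymmetrized divergence of order $0\leq r\leq 1$ we prove the corresponding bound with a constant that is at least $27/32$ times the best one. We obtain the best constant when $C\leq C_0$ or $C\geq C_0$. Whether the factor $27/32$ can always be removed is left open.

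\item The same Log-Det expression bounds from below the deficit in the Pr\'ekopa-Leindler inequality for log-concave densities, and in the Brunn-Minkowski inequality for convex bodies.
\end{enumerate}

{\bf Related work}. Comparisons between distances on log-concave measures, with constants depending on the dimension, are given in \cite{MM,MP}. The results closest to ours are the recent variance bounds for an isotropic log-concave random vector $X$ in $\R^n$. Chen and Klartag \cite{CK} obtained the sharp thin-shell inequality $\Var\|X\|^2\leq8n$. Letwin \cite{Letwin} and Bizeul (see \cite[Section 1]{BKL}) gave anisotropic versions, and by \cite[Theorem 1.2]{Letwin},
\begin{align}\label{eq:variance}
\Var\la MX,X\ra\leq8\|M\|_{\HS}^2\qquad\text{for every symmetric }M.
\end{align}
Inequality \eqref{eq:variance} is the infinitesimal case of \eqref{eq:intro}. Together with Chebyshev's inequality it is enough for the qualitative Feldman-H\'ajek statement, but concentration does not give the size of the divergence. For $C_0=I$ and $C=2I$ on $\R^n$, Chebyshev's inequality bounds $\DB$ from below by a multiple of $\log n$. Exponential concentration, which follows from the recent proof of the Kannan-Lov\'asz-Simonovits conjecture \cite{BKL}, gives a multiple of $\sqrt n$. The right side of \eqref{eq:intro} has the correct order $n$. The link between thin-shell bounds and the stability of the Brunn-Minkowski inequality was found by Eldan and Klartag \cite{EK}. Their estimates depend on a power of the volume ratio, and ours depends on its logarithm.

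The proofs in \cite{CK,Letwin} estimate the Hessian of the moment map \cite{CEK,Klartag} of a single measure, which is a Stein kernel \cite{Fathi}. We attach one map to each of the two measures and couple the maps through their common source. The resulting system is the real form of the coupled K\"ahler-Einstein equations of Hultgren and Witt Nystr\"om \cite{HWN,Hultgren}. We show that the computation of \cite{CK,Letwin} extends to this system, and that for equal weights the two mean Hessians differ by exactly $\frac12(C-C_0)$. These two facts lead to a Jensen inequality for Log-Det divergences that loses only a factor $2$. We do not use \cite{BKL}.

\medskip
{\bf Organization}. Section \ref{sec:def} contains the definitions and Section \ref{sec:main} the results. The coupled maps are constructed in Section \ref{sec:coupled}. The finite-dimensional inequalities are proved in Section \ref{sec:finite} and transferred to $\Hc$ in Section \ref{sec:infinite}. Two auxiliary lemmas are proved in Section \ref{sec:tech}.

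\medskip
{\bf Notation}. The space $\Hc\neq\{0\}$ is a real separable Hilbert space, of finite or infinite dimension. For self-adjoint operators, $A\leq B$ means that $B-A$ is positive, and $A>0$ means that $A$ is positive with a bounded inverse. We write $\det$ and $\det_2$ for the Fredholm and Hilbert-Carleman determinants. For $u\in C^1(\R^n)$, the bounds $aI\leq\nabla^2u\leq bI$ mean that $u-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-u$ are convex. The volume of $K\subset\R^n$ is $|K|$.

\section{Main definitions}\label{sec:def}

\subsection{Log-concave measures and their divergences}

\begin{definition}[\textbf{Log-concave measures}]
A probability measure on $\R^n$ is log-concave if it has a log-concave density with respect to Lebesgue measure on some affine subspace. A Borel probability measure on $\Hc$ is log-concave if its image under every bounded linear map into every $\R^n$ is log-concave.
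\end{definition}

The norm has finite moments of all orders under such a measure \cite{Borell}. Hence the measure has a mean and a trace class covariance operator. It is called \emph{non-degenerate} if this operator is injective. Log-concavity is preserved by products, linear images, convolutions and weak limits \cite{Borell,Prekopa}.

\begin{definition}[\textbf{R\'enyi divergences}]
Let $\mu,\nu$ be probability measures with densities $f,g$ with respect to a measure $\lambda$. With the normalization of \cite{Minh19}, set
\begin{align}
D_r(\nu\|\mu)=-\frac1{r(1-r)}\log\int g^rf^{1-r}\,d\lambda,\qquad0<r<1.
\end{align}
Set also $D_1(\nu\|\mu)=\KL(\nu\|\mu)$ and $D_0(\nu\|\mu)=\KL(\mu\|\nu)$. The Bhattacharyya distance is $\DB=\frac14D_{1/2}=-\log\int\sqrt{fg}\,d\lambda$.
\end{definition}

We have $D_r(\mu\|\nu)=D_{1-r}(\nu\|\mu)$, and $rD_r\leq D_1$ by Jensen's inequality. The distance $\DB$ is infinite exactly when $\mu\perp\nu$. Each $D_r$ is additive over countable products and weakly lower semicontinuous. It also satisfies the data processing inequality: it does not increase when the same Markov kernel is applied to both measures \cite{EH}.

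\subsection{Alpha Log-Det divergences}

\begin{definition}
For $t>0$ and $0<r<1$, let
\begin{align}
\phi_r(t)=\frac1{r(1-r)}\log\frac{(1-r)t+r}{t^{1-r}},
\end{align}
with limiting cases $\phi_1(t)=t-1-\log t$ and $\phi_0(t)=\phi_1(1/t)$. For a bounded operator $T>0$, let
\begin{align}
\Delta_r(T)=\tr\phi_r(T)\in[0,\infty].
\end{align}
\end{definition}

The function $\phi_r$ is positive for $t\neq1$. It satisfies $\phi_r(1/t)=\phi_{1-r}(t)$, and $\phi_r(t)\sim\frac12(t-1)^2$ as $t\to1$. Thus $\Delta_r(T)$ is finite if and only if $I-T$ is Hilbert-Schmidt. In that case
\[
\Delta_1(T)=-\log{\det}_2(T),\qquad
\Delta_{1/2}(T)=4\log\det\frac{T^{1/2}+T^{-1/2}}2 .
\]
For matrices $A,B>0$, the Alpha Log-Det divergence of \cite{CM} is
\[
d^{2r-1}_{\ld}(A,B)=\Delta_r(B^{-1/2}AB^{-1/2}).
\]
Its extension to covariance operators in \cite{Minh17} reads, for $r=1/2$ and $\gamma>0$,
\begin{align}\label{eq:d0}
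d^0_{\ld}[(C+\gamma I),(C_0+\gamma I)]
=4\log\frac{\det\big(I+\frac1{2\gamma}(C+C_0)\big)}{\det(I+C/\gamma)^{1/2}\det(I+C_0/\gamma)^{1/2}}.
\end{align}
Suppose that $C_0$ is injective and $C=C_0^{1/2}(I-S)C_0^{1/2}$, where $S$ is Hilbert-Schmidt and $I-S>0$. In the present notation, Theorems 2 and 3 of \cite{Minh19} give
\begin{align}\label{eq:gauss}
D_r\big(\Nc(0,C)\,\|\,\Nc(0,C_0)\big)=\frac12\Delta_r(I-S)
=\frac12\lim_{\gamma\to0^+}d^{2r-1}_{\ld}[(C+\gamma I),(C_0+\gamma I)].
\end{align}

\section{Main theorems}\label{sec:main}

Throughout this section $\mu$ has mean $m_0$ and covariance operator $C_0$, and $\nu$ has mean $m$ and covariance operator $C$. The first result states that, after symmetrization, \eqref{eq:gauss} remains true as a lower bound if $I-S$ is replaced by its square root.

\begin{theorem}[\textbf{Sharp Log-Det inequality}]\label{thm:main}
Let $\mu,\nu$ be non-degenerate log-concave probability measures on $\Hc$ that are not mutually singular. Then $m-m_0\in\Img(C_0^{1/2})$, and
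\[
C=C_0^{1/2}(I-S)C_0^{1/2}
\]
for a self-adjoint Hilbert-Schmidt operator $S$ with $I-S>0$. Let $\Sigma=(I-S)^{1/2}$. For every $0\leq r\leq1$,
\begin{align}\label{eq:sym}
D_r(\nu\|\mu)+D_r(\mu\|\nu)\geq\frac12\big[\Delta_r(\Sigma)+\Delta_{1-r}(\Sigma)\big].
\end{align}
\end{theorem}

{\bf Special cases}. For $r=1/2$ and $r=1$, inequality \eqref{eq:sym} becomes
\begin{align}
\DB(\nu\|\mu)&\geq\frac12\log\det\frac{\Sigma^{1/2}+\Sigma^{-1/2}}2,\label{eq:bhat}\\
\KL(\nu\|\mu)+\KL(\mu\|\nu)&\geq\frac12\tr(\Sigma+\Sigma^{-1}-2I).
\end{align}

\begin{theorem}[\textbf{Unsymmetrized divergences}]\label{thm:one}
Under the assumptions of Theorem \ref{thm:main}, let $\sigma_k$ be the eigenvalues of $\Sigma$, with multiplicity. For every $0\leq r\leq1$,
\begin{align}
D_r(\nu\|\mu)&\geq\frac{27}{64}\,\Delta_r(\Sigma),\label{eq:all}\\
D_r(\nu\|\mu)&\geq\frac12\max\Big\{\sum_{\sigma_k<1}\phi_r(\sigma_k),\ \sum_{\sigma_k>1}\phi_r(\sigma_k)\Big\}.\label{eq:side}
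\end{align}
In particular, if $C\leq C_0$ or $C\geq C_0$, then $D_r(\nu\|\mu)\geq\frac12\Delta_r(\Sigma)$, which for $r=1$ reads
\[
\KL(\nu\|\mu)\geq-\frac12\log{\det}_2\big[(I-S)^{1/2}\big].
\]
\end{theorem}

\begin{corollary}[\textbf{Comparison with the Gaussian and regularized divergences}]\label{cor:gauss}
For any two log-concave probability measures $\mu,\nu$ on $\Hc$ and any $\gamma>0$,
\begin{align}
\DB(\nu\|\mu)&\geq\frac14\,\DB\big(\Nc(0,C)\,\|\,\Nc(0,C_0)\big),\label{eq:quarter}\\
\DB(\nu\|\mu)&\geq\frac1{32}\,d^0_{\ld}[(C+\gamma I),(C_0+\gamma I)].\label{eq:reg}
\end{align}
\end{corollary}

\begin{theorem}[\textbf{Optimality}]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item For no $r\in[0,1]$ can the constant $1/2$ in \eqref{eq:sym} or \eqref{eq:side} be increased. The same is true of $1/4$ in \eqref{eq:quarter} and, for each $\gamma>0$, of $1/32$ in \eqref{eq:reg}.
\item Let $C_0$ be an injective covariance operator and let $C=C_0^{1/2}\Sigma^2C_0^{1/2}$, where $\Sigma>0$ and $I-\Sigma$ is Hilbert-Schmidt. There are centered log-concave measures $\mu,\nu$ with covariance operators $C_0,C$ such that $D_r(\nu\|\mu)\leq\Delta_r(\Sigma)$ for all $r\in[0,1]$.
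\end{enumerate}
\end{theorem}

Thus, for each such pair $(C_0,C)$, the infimum of $D_r(\nu\|\mu)$ over log-concave measures with these covariance operators lies between $\frac{27}{64}\Delta_r(\Sigma)$ and $\Delta_r(\Sigma)$. Since $\phi_1(\sigma)/\phi_1(\sigma^2)\to0$ as $\sigma\to\infty$, the square root cannot be dispensed with: \eqref{eq:quarter} fails for $\KL$ with every positive constant.

\medskip
{\bf Remark}. Let $\mu$ be isotropic and strongly log-concave on $\R^n$, let $q(x)=\la Mx,x\ra$, and let $\nu$ be proportional to $e^{\eps q}\mu$. As $\eps\to0$, we have $\DB\sim\frac18\eps^2\Var q$ and $\tr(MS)\sim-\eps\Var q$, while the right side of \eqref{eq:quarter} is asymptotic to $\frac1{64}\|S\|_{\HS}^2$. The Cauchy-Schwarz inequality then returns \eqref{eq:variance}, with its sharp constant.

\medskip
{\bf Statistical consequences}. The sum of the two error probabilities of the best test between $\mu$ and $\nu$ is $\int\min(f,g)\,d\lambda\leq e^{-\DB}$. By \eqref{eq:reg}, for log-concave measures this sum is at most
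\[
\exp\Big(-\frac1{32}\,d^0_{\ld}[(C+\gamma I),(C_0+\gamma I)]\Big)\qquad\text{for every }\gamma>0.
\]
No bound in the other direction is possible. For example, infinite products of Laplace laws and of Gaussian laws with the same variances are mutually singular.

\subsection{Example: information gain in Bayesian inverse problems}

For a Gaussian prior and a linear forward map, the Kullback-Leibler divergence of the posterior from the prior is computed in \cite{Minh19}. The following lower bound holds for any non-degenerate log-concave prior $\mu$. The posterior $\nu$ need not be log-concave, so the forward map may be nonlinear.

\begin{corollary}\label{cor:bayes}
Let $\mu$ be a non-degenerate log-concave probability measure on $\Hc$, and let $\nu$ be any probability measure on $\Hc$ with a finite second moment. Let $0<\eps<1$. If $\la Cu,u\ra\leq\eps^2\la C_0u,u\ra$ for all $u$ in a subspace of dimension $N$, then
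\begin{align}
\KL(\nu\|\mu)\geq\frac N2\,(\eps-1-\log\eps).
\end{align}
\end{corollary}

\subsection{Example: stability of the Brunn-Minkowski inequality}

\begin{theorem}\label{thm:BM}
Let $f,g$ be log-concave probability densities on $\R^n$ with covariance matrices $C_0,C$. Let $\sigma_1^2,\dots,\sigma_n^2$, with $\sigma_k>0$, be the eigenvalues of $C_0^{-1}C$, and set
\[
\Theta=\prod_{k=1}^n\Big(\frac{1+\sigma_k}{2\sqrt{\sigma_k}}\Big)^{1/2}\geq1 .
\]
If $h$ is measurable and $h(\frac{x+y}2)\geq\sqrt{f(x)g(y)}$ for all $x,y\in\R^n$, then $\int h\geq\Theta$. When $f,g$ are the uniform densities on convex bodies $K,L$, we have
\begin{align}\label{eq:BM}
\Theta\,|K\cap L|\ \leq\ \sqrt{|K||L|}\ \leq\ \Theta^{-1}\Big|\frac{K+L}2\Big| .
\end{align}
\end{theorem}

For boxes with parallel edges, $|\frac12(K+L)|=\Theta^2\sqrt{|K||L|}$. The exponent of $\Theta$ in the second inequality of \eqref{eq:BM} is therefore optimal up to a factor $2$, in every dimension and for all values of the $\sigma_k$.

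\section{Coupled moment maps}\label{sec:coupled}

A probability measure on $\R^n$ is called \emph{regular} if it has a density $e^{-V}$ with $V\in C^\infty(\R^n)$ and $aI\leq\nabla^2V\leq bI$ for some $0<a\leq b<\infty$.

\begin{definition}[\textbf{Coupled pair}]
Let $\mu_0,\mu_1$ be centered regular measures, and let $0\leq s\leq1$. A coupled pair with weight $s$ consists of two smooth functions $\psi_0,\psi_1$, with Hessians bounded above and below by positive multiples of $I$, such that
\[
\pi=e^{-\psi}\,dz,\qquad\psi=(1-s)\psi_0+s\psi_1,
\]
is a probability measure and $\nabla\psi_i$ pushes $\pi$ forward to $\mu_i$ for $i=0,1$.
\end{definition}

For $s=0$, the map $\nabla\psi_0$ is the moment map of $\mu_0$ \cite{CEK}. We write $w_0=1-s$ and $w_1=s$, denote integration against $\pi$ by $\E$, and set
\[
H_i=\nabla^2\psi_i,\qquad H=\nabla^2\psi=w_0H_0+w_1H_1,\qquad\bar H_i=\E H_i,\qquad\bar H=\E H .
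\]
The purpose of this section is to prove the following two results.

\begin{proposition}\label{prop:exist}
A coupled pair exists for all centered regular $\mu_0,\mu_1$ and all $s\in[0,1]$.
\end{proposition}

\begin{proposition}\label{prop:second}
For every coupled pair and every matrix $B\geq0$,
\begin{align}\label{eq:second}
\E\tr(BHBH)\leq2\tr(B\bar HB\bar H).
\end{align}
\end{proposition}

For a single measure, \eqref{eq:second} is the estimate of \cite{CK} and \cite[Theorem 2.5]{Letwin}. That estimate cannot be applied to $\psi$ directly, since the image of $\pi$ under $\nabla\psi$ is not known to be log-concave.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exist}}]
Choose $a,b$ valid for both measures, and let
\[
\mathcal C=\{u\in C^1(\R^n):\ u(0)=0,\ \nabla u(0)=0,\ b^{-1}I\leq\nabla^2u\leq a^{-1}I\}.
\]
This set is nonempty and convex. By the Arzel\`a-Ascoli theorem it is compact for locally uniform convergence of functions and gradients. Its elements satisfy
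\begin{align}\label{eq:quad}
\frac{\|z\|^2}{2b}\leq u(z)\leq\frac{\|z\|^2}{2a}.
\end{align}
For $u\in\mathcal C$, let $\pi_u$ be the probability measure proportional to $e^{-u}$. Let $u_i$ be the convex function with $u_i(0)=0$ whose gradient pushes $\pi_u$ to $\mu_i$. Lemma \ref{lem:brenier}, with $a'=1/b$ and $b'=1/a$, gives $b^{-1}I\leq\nabla^2u_i\leq a^{-1}I$. Hence
\[
\mathcal Tu=\sum_{i=0,1}w_i\big(u_i-\la\nabla u_i(0),\cdot\,\ra\big)
\]
belongs to $\mathcal C$.

We check that $\mathcal T$ is continuous. If $u^k\to u$ in $\mathcal C$, then $\pi_{u^k}\to\pi_u$ in total variation, by \eqref{eq:quad} and dominated convergence. Since $\mu_i$ is centered and $\nabla u_i^k$ is $a^{-1}$-Lipschitz,
\[
\|\nabla u^k_i(0)\|\leq a^{-1}\int\|z\|\,d\pi_{u^k}(z),
\]
and the right side is bounded in $k$. So every subsequence of $(u_i^k)_k$ has a further subsequence that converges locally uniformly, together with its gradients. The limit is convex, vanishes at $0$, and its gradient pushes $\pi_u$ to $\mu_i$. By the uniqueness in Lemma \ref{lem:brenier}, it equals $u_i$. Thus $\mathcal Tu^k\to\mathcal Tu$.

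By the Schauder-Tychonoff theorem, $\mathcal T$ has a fixed point $u$. Then $\nabla u=w_0\nabla u_0+w_1\nabla u_1-p$ for some $p\in\R^n$. All three gradients have mean zero under $\pi_u$, so $p=0$. Let $\psi_i=u_i+\log\int e^{-u}$, so that $e^{-\psi}dz=\pi_u$. Finally, if $\psi\in C^{k,1/2}_{\mathrm{loc}}$, then Lemma \ref{lem:brenier} shows that $\psi_0,\psi_1$, and hence $\psi$, lie in $C^{k+2,1/2}_{\mathrm{loc}}$. By induction from $k=0$, these functions are smooth.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:second}}]
By continuity we may assume $B>0$. The functions $\psi_i(B^{1/2}z)-\frac12\log\det B$ form a coupled pair for the images of the $\mu_i$ under $B^{1/2}$, with Hessians $B^{1/2}H_iB^{1/2}$. It is therefore enough to treat $B=I$.

\emph{Step 1: each potential separately.} This step follows the computation in \cite{CK,Letwin}. Fix $i$, and write $u=\psi_i$, $G=H_i$ and $\mu_i=e^{-V}dx$. The change of variables formula gives
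\begin{align}\label{eq:MA}
\log\det G=V(\nabla u)-\psi .
\end{align}
Consider the operator
\[
\Lc f=\tr(G^{-1}\nabla^2f)-\la(\nabla V)(\nabla u),\nabla f\ra .
\]
By \eqref{eq:MA}, $e^{-\psi}G^{-1}=e^{-V(\nabla u)}\operatorname{cof}G$. The rows of the cofactor matrix of a Hessian are divergence free. Hence $\Lc f=e^{\psi}\operatorname{div}(e^{-\psi}G^{-1}\nabla f)$, and for smooth $f,g$ with $g$ compactly supported,
\begin{align}\label{eq:ibp}
-\E[g\,\Lc f]=\E\la G^{-1}\nabla f,\nabla g\ra .
\end{align}
Differentiating \eqref{eq:MA} twice, and applying $\Lc$ entrywise, we obtain
\begin{align}\label{eq:bochner}
H=-\Lc G+Q+G\,(\nabla^2V)(\nabla u)\,G,\qquad Q_{kl}=\tr(G^{-1}\partial_kG\,G^{-1}\partial_lG).
\end{align}
Let $\Gamma_i=\sum_{k,l}\la G^{-1}\nabla G_{kl},\nabla G_{kl}\ra$. At a given point, choose orthonormal coordinates in which $G=\operatorname{diag}(g_1,\dots,g_n)$. The third derivatives $u_{jkl}$ are symmetric in their indices, so
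\[
\tr(GQ)=\sum_{j,k,l}\frac{g_l}{g_jg_k}\,u_{jkl}^2
=\sum_{j,k,l}\frac12\Big(\frac{g_l}{g_k}+\frac{g_k}{g_l}\Big)\frac{u_{jkl}^2}{g_j}
\geq\sum_{j,k,l}\frac{u_{jkl}^2}{g_j}=\Gamma_i .
\]
Since $V$ is convex, the last matrix in the expression for $H$ in \eqref{eq:bochner} is positive. It follows that
\[
\tr(GH)\geq-\tr(G\,\Lc G)+\Gamma_i .
\]
Multiply by $\chi^2$, where $\chi\in C_c^\infty(\R^n)$, and use \eqref{eq:ibp}. For $0<\eps<1$,
\begin{align*}
\E[\chi^2\tr(GH)]
&\geq2\,\E[\chi^2\Gamma_i]+2\,\E\Big[\chi\sum_{k,l}G_{kl}\la G^{-1}\nabla G_{kl},\nabla\chi\ra\Big]\\
&\geq(2-\eps)\,\E[\chi^2\Gamma_i]-\eps^{-1}\E\big[\|G\|_{\HS}^2\la G^{-1}\nabla\chi,\nabla\chi\ra\big].
\end{align*}
Take $\chi(z)=\chi_1(z/t)$, where $0\leq\chi_1\leq1$ and $\chi_1=1$ near the origin, and let $t\to\infty$. The last term tends to $0$ because $G$ and $G^{-1}$ are bounded. Applying Fatou's lemma and then letting $\eps\to0$, we get
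\begin{align}\label{eq:each}
2\,\E\Gamma_i\leq\E\tr(H_iH),\qquad i=0,1 .
\end{align}

\emph{Step 2: the two potentials together.} The function
\[
(G,v)\mapsto\la G^{-1}v,v\ra=\sup_y\big[2\la v,y\ra-\la Gy,y\ra\big]
\]
is jointly convex on $\{G>0\}\times\R^n$. Since $H=w_0H_0+w_1H_1$, this gives
\[
\sum_{k,l}\la H^{-1}\nabla H_{kl},\nabla H_{kl}\ra\leq w_0\Gamma_0+w_1\Gamma_1 .
\]
The Brascamp-Lieb inequality \cite[Theorem 4.1]{BL} states that $\Var_\pi f\leq\E\la H^{-1}\nabla f,\nabla f\ra$ for $f\in C^1\cap L^2(\pi)$. Apply it to each entry of $H$, sum over the entries, and use \eqref{eq:each}. The result is
\[
\E\|H\|_{\HS}^2-\|\bar H\|_{\HS}^2\leq\sum_iw_i\,\E\Gamma_i\leq\frac12\sum_iw_i\,\E\tr(H_iH)=\frac12\,\E\|H\|_{\HS}^2 ,
\]
which is \eqref{eq:second} for $B=I$.
\end{proof}

\section{The finite-dimensional inequalities}\label{sec:finite}

In this section we prove Theorem \ref{thm:BM} and the following special case of Theorems \ref{thm:main} and \ref{thm:one}.

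\begin{theorem}\label{thm:finite}
Let $\mu,\nu$ be non-degenerate log-concave probability measures on $\R^n$ with covariance matrices $C_0,C$, and let $\Sigma=(C_0^{-1/2}CC_0^{-1/2})^{1/2}$. Then \eqref{eq:sym}, \eqref{eq:all} and \eqref{eq:side} hold for all $0\leq r\leq1$.
\end{theorem}

Assume for now that $\mu,\nu$ are regular and that $0<r<1$. Applying the same invertible linear map to both measures changes neither the divergences nor the eigenvalues of $\Sigma$. We may therefore suppose that
\begin{align}\label{eq:normal}
C_0=I,\qquad C=\Sigma^2,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n).
\end{align}
Let $\mu_0,\mu_1$ be the centered translates of $\mu,\nu$. For each $s$, fix a coupled pair for $\mu_0,\mu_1$ with weight $s$, and define
\begin{align}
\Dc_r^s=\E\,d^{2r-1}_{\ld}(H_1,H_0).
\end{align}
The next two results compare this quantity with the true divergence and with $\Sigma$.

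\begin{proposition}\label{prop:transport}
For every $s\in[0,1]$, we have $D_r(\nu\|\mu)\geq\Dc_r^s$.
\end{proposition}

\begin{proposition}\label{prop:lower}
For the weights $s=1/2$ and $s=0$, we have
\begin{align}
\Dc^{1/2}_r+\Dc^{1/2}_{1-r}&\geq\frac12\big[\Delta_r(\Sigma)+\Delta_{1-r}(\Sigma)\big],\label{eq:La}\\
\Dc_r^{1/2}&\geq\frac{27}{64}\,\Delta_r(\Sigma),\label{eq:Lb}\\
\Dc_r^{0}&\geq\frac12\sum_{\sigma_j<1}\phi_r(\sigma_j).\label{eq:Lc}
\end{align}
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:transport}}]
Write $\mu=e^{-V}dx$ and $\nu=e^{-W}dx$. The probability measure $\rho$ proportional to $e^{-(1-r)V-rW}$ is regular, and direct substitution gives
\begin{align}\label{eq:mid}
r(1-r)D_r(\nu\|\mu)=(1-r)\KL(\rho\|\mu)+r\KL(\rho\|\nu).
\end{align}
We bound each term on the right by the transport argument of \cite{Cordero}, in the form with two maps used in \cite{Kolesnikov}. By Lemma \ref{lem:brenier}, there is a smooth convex function $v$ whose gradient is bi-Lipschitz and pushes $\pi$ to $\rho$. Let $G=\nabla^2v$. The map $z\mapsto\nabla\psi_0(z)+m_0$ pushes $\pi$ to $\mu$. Hence
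\[
T=\nabla v\circ(\nabla\psi_0+m_0)^{-1}
\]
is a bi-Lipschitz diffeomorphism that pushes $\mu$ to $\rho$. Its differential at $\nabla\psi_0(z)+m_0$ is $G(z)H_0(z)^{-1}$. We use a change of variables, then the convexity of $V$, and then an integration by parts:
\begin{align*}
\KL(\rho\|\mu)&=\int\big[V(T(x))-V(x)-\log\det DT(x)\big]\,d\mu(x)\\
&\geq\int\big[\la\nabla V(x),T(x)-x\ra-\log\det DT(x)\big]\,d\mu(x)\\
&=\E\big[\tr(GH_0^{-1})-n-\log\det G+\log\det H_0\big].
\end{align*}
There are no boundary terms, since $T$ grows linearly and $e^{-V}$ has Gaussian decay. The same bound holds for $\KL(\rho\|\nu)$, with $H_1$ in place of $H_0$. Let
\[
M=(1-r)H_0^{-1}+rH_1^{-1}=H_0^{-1}\big[(1-r)H_1+rH_0\big]H_1^{-1}.
\]
The eigenvalues of $GM$ are positive, so $\tr(GM)-n-\log\det G\geq\log\det M$. By \eqref{eq:mid},
\begin{align*}
r(1-r)D_r(\nu\|\mu)&\geq\E\big[\log\det M+(1-r)\log\det H_0+r\log\det H_1\big]\\
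&=\E\log\frac{\det[(1-r)H_1+rH_0]}{(\det H_1)^{1-r}(\det H_0)^r}=r(1-r)\Dc_r^s .\qedhere
\end{align*}
\end{proof}

To prove Proposition \ref{prop:lower}, we measure both Hessians against $H$. Let
\[
A=H^{-1/2}(H_1-H_0)H^{-1/2},\qquad t_s(\kappa)=\frac{1+(1-s)\kappa}{1-s\kappa},
\]
and let $J_s$ be the open interval on which the numerator and denominator of $t_s$ are positive. Thus $J_{1/2}=(-2,2)$ and $J_0=(-1,\infty)$. We have
\[
H^{-1/2}H_0H^{-1/2}=I-sA,\qquad H^{-1/2}H_1H^{-1/2}=I+(1-s)A .
\]
Hence the spectrum of $A$ stays in a compact subset of $J_s$, and
\begin{align}\label{eq:DA}
\Dc_r^s=\E\tr\phi_r(t_s(A)).
\end{align}
Proposition \ref{prop:second} enters through the following form of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Let $F:J_s\to[0,\infty)$ be convex, with $F(0)=0$. Suppose that $\bar H\leq\operatorname{diag}(\eta_1,\dots,\eta_n)$, and let $\kappa_j=(\bar H_1-\bar H_0)_{jj}/\eta_j$. Then $\kappa_j\in J_s$ and
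\begin{align}
\E\tr F(A)^2\geq\frac12\sum_{j=1}^nF(\kappa_j)^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis. Define a positive measure $\lambda_j$ on $J_s$ by
\[
\int g\,d\lambda_j=\eta_j^{-1}\,\E\la g(A)H^{1/2}e_j,H^{1/2}e_j\ra .
\]
Its mass is $\bar H_{jj}/\eta_j\leq1$ and its first moment is $\kappa_j$. Placing the missing mass at $0$ gives a probability measure on $J_s$ with mean $\kappa_j$. Thus $\kappa_j\in J_s$, and Jensen's inequality gives $F(\kappa_j)\leq\int F\,d\lambda_j$. Let $B=\operatorname{diag}(F(\kappa_j)/\eta_j)\geq0$. Multiplying by $F(\kappa_j)$ and summing over $j$, we obtain
\[
\sum_jF(\kappa_j)^2\leq\E\tr\big[H^{1/2}BH^{1/2}F(A)\big]
\leq\big(\E\tr(BHBH)\big)^{1/2}\big(\E\tr F(A)^2\big)^{1/2}.
\]
Moreover, $0\leq B^{1/2}\bar HB^{1/2}\leq\operatorname{diag}(F(\kappa_j))$. Proposition \ref{prop:second} therefore yields
\[
\E\tr(BHBH)\leq2\|B^{1/2}\bar HB^{1/2}\|_{\HS}^2\leq2\sum_jF(\kappa_j)^2 .
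\]
The claim follows from the last two displays.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Under $\pi$, the vectors $X=\nabla\psi_0$ and $Y=\nabla\psi_1$ are centered, with covariance matrices $I$ and $\Sigma^2$. Let $R=\E[XY^T]$. Integration by parts gives $\bar H_i=\E[\nabla\psi_i(\nabla\psi)^T]$, that is,
\begin{align}\label{eq:means}
\bar H_0=(1-s)I+sR,\qquad\bar H_1=(1-s)R^T+s\Sigma^2 .
\end{align}

\emph{The weight $s=1/2$.} Since $\bar H_0$ is symmetric, so is $R$. The covariance matrix of $Y-RX$ is $\Sigma^2-R^2$, so $R^2\leq\Sigma^2$. The square root is operator monotone, and hence $R\leq|R|\leq\Sigma$. By \eqref{eq:means},
\[
\bar H_1-\bar H_0=\frac12(\Sigma^2-I),\qquad\bar H=\frac14(I+2R+\Sigma^2)\leq\frac14(I+\Sigma)^2 .
\]
Lemma \ref{lem:jensen} applies with $\eta_j=\frac14(1+\sigma_j)^2$, for which
\[
\kappa_j=\frac{2(\sigma_j-1)}{\sigma_j+1},\qquad t_{1/2}(\kappa_j)=\sigma_j .
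\]
Take $F$ from Lemma \ref{lem:scalar}(a). In view of \eqref{eq:DA}, the conclusion of Lemma \ref{lem:jensen} is then exactly \eqref{eq:La}. With $F$ from Lemma \ref{lem:scalar}(b), we get
\[
\Dc^{1/2}_r\geq\E\tr F(A)^2\geq\frac12\sum_jF(\kappa_j)^2\geq\frac{27}{64}\sum_j\phi_r(\sigma_j),
\]
which is \eqref{eq:Lb}.

\emph{The weight $s=0$.} Now $\bar H=\bar H_0=I$, and we take $\eta_j=1$. By the Cauchy-Schwarz inequality, $\kappa_j=\E[X_jY_j]-1\leq\sigma_j-1$. The function $F$ of Lemma \ref{lem:scalar}(c) is nonincreasing and satisfies $F^2\leq\phi_r\circ t_0$. Therefore
\[
\Dc_r^0\geq\E\tr F(A)^2\geq\frac12\sum_jF(\sigma_j-1)^2=\frac12\sum_{\sigma_j<1}\phi_r(\sigma_j).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:finite}}]
Let $0<r<1$. For regular measures, Propositions \ref{prop:transport} and \ref{prop:lower} give \eqref{eq:sym}, \eqref{eq:all}, and the bound by the first sum in \eqref{eq:side}. Exchanging $\mu$ and $\nu$ replaces each $\sigma_j$ by $1/\sigma_j$. Since $D_{1-r}(\mu\|\nu)=D_r(\nu\|\mu)$ and $\phi_{1-r}(1/t)=\phi_r(t)$, the bound by the second sum follows.

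For general $\mu,\nu$, let $f_\gamma,g_\gamma$ be the densities of their convolutions with $\Nc(0,\gamma I)$. These densities are smooth, positive and log-concave, with covariance matrices $C_0+\gamma I$ and $C+\gamma I$. The function $f_\gamma(x)e^{\|x\|^2/(2\gamma)}$ is a Laplace transform, hence log-convex. Thus $0\leq-\nabla^2\log f_\gamma\leq\gamma^{-1}I$, and likewise for $g_\gamma$. After multiplication by $e^{-\eps\|x\|^2}$ and normalization, both measures are regular, so the inequalities hold for them.

Let $\eps\to0$. By dominated convergence, the covariance matrices and the divergences of order $r$ converge to those of $f_\gamma,g_\gamma$. By data processing, the divergences between $f_\gamma$ and $g_\gamma$ are at most those between $\mu$ and $\nu$. The right sides of the inequalities are continuous functions of the covariance matrices, so we may let $\gamma\to0$.

The case $r=1$ follows from $rD_r\leq D_1$ on letting $r\to1$. The case $r=0$ follows by exchanging the measures.
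\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:BM}}]
Note that $\log\Theta=\frac18\Delta_{1/2}(\Sigma)$. Suppose first that $f,g$ are regular. Translating $f$ and $g$ separately only translates $h$. After a linear change of variables, we may thus assume that they are centered and satisfy \eqref{eq:normal}. Take the coupled pair with $s=1/2$, so that
\[
f(\nabla\psi_0)\det H_0=g(\nabla\psi_1)\det H_1=e^{-\psi}.
\]
As in the transport proof of the Pr\'ekopa-Leindler inequality \cite{Barthe}, we change variables by the diffeomorphism $\nabla\psi=\frac12(\nabla\psi_0+\nabla\psi_1)$. This gives
\[
\int h=\int h(\nabla\psi)\det H\,dz\geq\E\frac{\det H}{\sqrt{\det H_0\det H_1}}\geq\exp\Big(\frac14\Dc^{1/2}_{1/2}\Big)\geq\Theta,
\]
where the last two steps use Jensen's inequality and \eqref{eq:La}.

The hypothesis on $(f,g,h)$ is preserved when all three functions are convolved with $\Nc(0,\gamma I)$, by the Pr\'ekopa-Leindler inequality \cite{Prekopa}. It is also preserved when all three are multiplied by $e^{-\eps\|x\|^2}$. Neither operation increases $\int h$, and the masses of the modified $f,g$ tend to $1$ as $\eps\to0$. The general case follows from the regular case on letting $\eps\to0$ and then $\gamma\to0$.

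The second inequality in \eqref{eq:BM} is the case $h=(|K||L|)^{-1/2}\mathbf 1_{(K+L)/2}$. The first is \eqref{eq:bhat}, which holds by Theorem \ref{thm:finite}, because $\int\sqrt{fg}=|K\cap L|/\sqrt{|K||L|}$.
\end{proof}

\section{The inequalities on Hilbert spaces and their optimality}\label{sec:infinite}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:one}}]
By hypothesis, $\DB=\DB(\nu\|\mu)$ is finite. For $u\neq0$, apply Theorem \ref{thm:finite} to the images of $\mu,\nu$ under $x\mapsto\la x,u\ra$. With data processing, this gives
\[
\phi_{1/2}\Big(\sqrt{\la Cu,u\ra/\la C_0u,u\ra}\Big)\leq8\DB .
\]
Since $\phi_{1/2}$ tends to infinity at $0$ and at $\infty$, there is $c\geq1$ with $c^{-1}C_0\leq C\leq cC_0$. The range of $C_0^{1/2}$ is dense. Hence the formula
\[
\la TC_0^{1/2}u,C_0^{1/2}v\ra=\la Cu,v\ra
\]
defines a self-adjoint operator $T$ with $c^{-1}I\leq T\leq cI$ and $C=C_0^{1/2}TC_0^{1/2}$. Set $S=I-T$ and $\Sigma=T^{1/2}$.

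We turn to the means. Integrate the inequality
\[
|\la m-m_0,u\ra|\leq|\la x-m_0,u\ra|+|\la x-m,u\ra|
\]
against $\sqrt{fg}\,d\lambda$, where $f,g$ are the densities of $\mu,\nu$ with respect to $\lambda=\mu+\nu$. By the Cauchy-Schwarz inequality,
\[
e^{-\DB}|\la m-m_0,u\ra|\leq\la C_0u,u\ra^{1/2}+\la Cu,u\ra^{1/2}\leq(1+\sqrt c)\,\|C_0^{1/2}u\| .
\]
The Riesz representation theorem now shows that $m-m_0\in\Img(C_0^{1/2})$.

If $\dim\Hc<\infty$, the inequalities are those of Theorem \ref{thm:finite}. Otherwise, let $\{e_k\}$ be an orthonormal basis with $C_0e_k=\lambda_ke_k$, and let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. The images of $\mu,\nu$ under
\[
x\mapsto\big(\lambda_k^{-1/2}\la x,e_k\ra\big)_{k\leq N}
\]
are log-concave, with covariance matrices $I$ and $(\la Te_j,e_k\ra)_{j,k\leq N}$. Let $T_N=P_NTP_N+I-P_N$.

Each inequality to be proved has the form $D\geq\tr\Phi(T)$. Here $D$ is one divergence or a sum of two, and $\Phi\geq0$ is continuous with $\Phi(1)=0$. For the two sums in \eqref{eq:side}, we take $\Phi(t)=\frac12\phi_r(\min\{\sqrt t,1\})$ and $\Phi(t)=\frac12\phi_r(\max\{\sqrt t,1\})$. Theorem \ref{thm:finite} and data processing give $D\geq\tr\Phi(T_N)$ for all $N$. The operators $T_N$ converge strongly to $T$, and their spectra lie in $[c^{-1},c]$. Thus $\Phi(T_N)\to\Phi(T)$ strongly, and by Fatou's lemma,
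\[
\tr\Phi(T)=\sum_k\lim_{N\to\infty}\la\Phi(T_N)e_k,e_k\ra\leq D .
\]
In particular, $\Delta_{1/2}(\Sigma)\leq8\DB<\infty$. Hence $I-\Sigma$ is Hilbert-Schmidt, and so is $S=(I-\Sigma)(I+\Sigma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gauss}}]
We have $\phi_{1/2}(e^x)=4\log\cosh(x/2)$ and $\cosh^4(x/2)=\frac14(1+\cosh x)^2\geq\cosh x$. Therefore
\begin{align}\label{eq:cosh}
\phi_{1/2}(t)\geq\frac14\phi_{1/2}(t^2),\qquad t>0 .
\end{align}
Let $P_N$ be orthogonal projections of rank at most $N$ that increase to $I$. Apply $P_N$ to both measures and add independent noise with law $\Nc(0,\gamma P_N)$. On the range of $P_N$, this produces non-degenerate log-concave measures with covariances
\[
C_0^{N,\gamma}=P_NC_0P_N+\gamma P_N,\qquad C^{N,\gamma}=P_NCP_N+\gamma P_N .
\]
By data processing, Theorem \ref{thm:finite} and \eqref{eq:cosh},
\[
\DB(\nu\|\mu)\geq\frac1{32}\,d^0_{\ld}(C^{N,\gamma},C_0^{N,\gamma})
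=\frac14\,\DB\big(\Nc(0,C^{N,\gamma})\,\|\,\Nc(0,C_0^{N,\gamma})\big).
\]
As $N\to\infty$, we have $P_NCP_N\to C$ and $P_NC_0P_N\to C_0$ in trace norm. The Fredholm determinants in \eqref{eq:d0} are continuous in this norm, which proves \eqref{eq:reg}. If instead we take $\gamma=N^{-2}$, the two Gaussian measures converge weakly to $\Nc(0,C)$ and $\Nc(0,C_0)$. Then \eqref{eq:quarter} follows by lower semicontinuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}}]
1. We perturb the extremal measure for \eqref{eq:variance}. Let $\mu$ be the standard exponential law on $[0,\infty)$, and let $q(x)=(x-1)^2$. Under $\mu$, the function $q$ has mean $1$ and variance $8$. The function $\Lambda(\eps)=\log\int e^{-\eps q}d\mu$ is smooth on $[0,\infty)$, with
\[
\Lambda(\eps)=-\eps+4\eps^2+O(\eps^3).
\]
For $\eps>0$, the probability measure $\nu=e^{-\eps q-\Lambda(\eps)}\mu$ is log-concave and equivalent to $\mu$. Its divergences from $\mu$ are
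\[
D_r=\frac{r\Lambda(\eps)-\Lambda(r\eps)}{r(1-r)},\qquad D_1=\eps\Lambda'(\eps)-\Lambda(\eps),\qquad D_0=\Lambda(\eps)+\eps .
\]
Hence $D_r(\nu\|\mu)\sim4\eps^2$ as $\eps\to0$, for each $r\in[0,1]$. The mean of $\nu$ is $1+O(\eps)$, so its variance is
\[
\sigma^2=-\Lambda'(\eps)+O(\eps^2)=1-8\eps+O(\eps^2).
\]
Thus $\phi_r(\sigma)\sim8\eps^2$, and the constant $1/2$ is optimal in \eqref{eq:sym} and \eqref{eq:side}.

Next, $\DB(\nu\|\mu)\sim\eps^2$, while the distance between the corresponding Gaussian measures is $\frac18\phi_{1/2}(\sigma^2)\sim4\eps^2$. So $1/4$ is optimal. Dilating both measures by a factor $t$ leaves $\DB$ unchanged and turns \eqref{eq:d0} into $\phi_{1/2}\big((t^2\sigma^2+\gamma)/(t^2+\gamma)\big)$. As $t\to\infty$ this tends to $\phi_{1/2}(\sigma^2)\sim32\eps^2$, so $1/32$ is optimal.

To place the example in $\Hc$, identify $\R$ with a line in $\Hc$. Multiply both measures by the same non-degenerate Gaussian measure on its orthogonal complement. This changes none of the quantities above.

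2. Let $\{f_k\}$ be an orthonormal basis with $\Sigma f_k=\sigma_kf_k$. Let $\xi_k$ be independent symmetric Laplace variables of variance $1$. Since $C_0$ is trace class, the series
\[
\sum_k\xi_k\,C_0^{1/2}f_k,\qquad\sum_k\sigma_k\xi_k\,C_0^{1/2}f_k
\]
converge almost surely and in mean square. Their laws $\mu,\nu$ are centered and log-concave, with covariance operators $C_0,C$. A direct integration shows that the divergence $D_r$ of the law of $\sigma\xi_1$ from the law of $\xi_1$ equals $\phi_r(\sigma)$. By additivity and data processing, $D_r(\nu\|\mu)\leq\sum_k\phi_r(\sigma_k)=\Delta_r(\Sigma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:bayes}}]
Choose $u_1,\dots,u_N$ in the given subspace with $\la C_0u_j,u_k\ra=\delta_{jk}$, and apply the map $x\mapsto(\la x,u_k\ra)_{k\leq N}$ to both measures. By data processing, we may assume that $\Hc=\R^N$, that $C_0=I$, and that $\int\|x-m\|^2d\nu\leq\eps^2N$.

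Let $\Phi(t)=\frac12\phi_1(\min\{\sqrt t,1\})$. This function is continuously differentiable and nonincreasing. It is also convex, because $\Phi''(t)=(2-\sqrt t)/(8t^2)$ for $t<1$. With $\beta=-\Phi'(\eps^2)>0$, the function $\Phi(t)+\beta t$ therefore attains its minimum at $t=\eps^2$.

Let $\rho$ be the probability measure proportional to $e^{-\beta\|x-m\|^2}\mu$, and let $t_1,\dots,t_N$ be the eigenvalues of its covariance matrix. The measure $\rho$ is log-concave. By the Gibbs variational principle, it minimizes the functional $\tau\mapsto\KL(\tau\|\mu)+\beta\int\|x-m\|^2d\tau$. Applying \eqref{eq:side} to $\rho$, we obtain
\begin{align*}
\KL(\nu\|\mu)+\beta\eps^2N&\geq\KL(\rho\|\mu)+\beta\int\|x-m\|^2d\rho\\
&\geq\sum_{k=1}^N\big[\Phi(t_k)+\beta t_k\big]\geq N\big[\Phi(\eps^2)+\beta\eps^2\big].\qedhere
\end{align*}
\end{proof}

\section{Miscellaneous technical results}\label{sec:tech}

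The first lemma collects known facts on Brenier maps.

\begin{lemma}\label{lem:brenier}
Let $\pi$ be the probability measure proportional to $e^{-u}$, where $u\in C^1(\R^n)$ and $a'I\leq\nabla^2u\leq b'I$ with $a'>0$. Let $\mu=e^{-V}dx$ be regular, with $aI\leq\nabla^2V\leq bI$. There is a convex function $v\in C^1(\R^n)$, unique up to an additive constant, whose gradient pushes $\pi$ to $\mu$. It satisfies
\begin{align}\label{eq:caff}
\sqrt{a'/b}\;I\leq\nabla^2v\leq\sqrt{b'/a}\;I .
\end{align}
If $u\in C^{k,1/2}_{\mathrm{loc}}$ for an integer $k\geq0$, then $v\in C^{k+2,1/2}_{\mathrm{loc}}$.
\end{lemma}

\begin{proof}
Existence and uniqueness are Brenier's theorem \cite{Brenier}. Caffarelli's contraction theorem \cite{Caff00,FGP} states that the Brenier map from $e^{-P}$ to $e^{-P'}$ is $\sqrt{p/p'}$-Lipschitz whenever $\frac p2\|\cdot\|^2-P$ and $P'-\frac{p'}2\|\cdot\|^2$ are convex, with $p,p'>0$, and the second moments are finite. Applying it to $\nabla v$ and to its inverse, which is the Brenier map from $\mu$ to $\pi$, gives \eqref{eq:caff}.

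It follows that $v$ is a strictly convex Alexandrov solution of
\[
\det\nabla^2v=\frac{e^{V(\nabla v)-u}}{\int e^{-u}} .
\]
The right side is positive and locally Lipschitz. By Caffarelli's interior estimate \cite{Caff90} and Schauder theory (see \cite{Figalli}), a strictly convex solution belongs to $C^{j+2,1/2}_{\mathrm{loc}}$ whenever the right side is positive and belongs to $C^{j,1/2}_{\mathrm{loc}}$. Since $V$ is smooth, this can be applied successively with $j=0,1,\dots,k$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<r<1$.
\begin{enumerate}
\item[(a)] The function $F=\big[(\phi_r+\phi_{1-r})\circ t_{1/2}\big]^{1/2}$ is convex on $(-2,2)$.
\item[(b)] There is a convex function $F\geq0$ on $(-2,2)$ with $\frac{27}{32}\,\phi_r\circ t_{1/2}\leq F^2\leq\phi_r\circ t_{1/2}$.
\item[(c)] The function $F(\kappa)=\phi_r(\min\{1+\kappa,1\})^{1/2}$ is convex and nonincreasing on $(-1,\infty)$.
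\end{enumerate}
In all three cases $F(0)=0$.
\end{lemma}

\begin{proof}
Fix $\kappa\in J_s$, and let $g(\theta)=-\log(1+(\theta-s)\kappa)$ for $0\leq\theta\leq1$. Then
\[
r(1-r)\,\phi_r(t_s(\kappa))=rg(0)+(1-r)g(1)-g(1-r)=\int_0^1\min\{r\theta,(1-r)(1-\theta)\}\,g''(\theta)\,d\theta .
\]
With $p_r(\theta)=\min\{\frac\theta{1-r},\frac{1-\theta}r\}$, this becomes
\begin{align}\label{eq:tent}
\phi_r(t_s(\kappa))=\kappa^2\int_0^1\frac{p_r(\theta)\,d\theta}{(1+(\theta-s)\kappa)^2}.
\end{align}
For a bounded weight $p\geq0$ on $[0,1]$, let
\[
\omega(\kappa)=\Big(\int_0^1\frac{p(\theta)\,d\theta}{(1+(\theta-s)\kappa)^2}\Big)^{1/2}.
\]
This is the $L^2(p\,d\theta)$ norm of a family of positive convex functions of $\kappa$, so it is convex.

We use the following observation. Suppose that $\tilde\omega\geq0$ is convex and nondecreasing in $|\kappa|$ on each side of $0$. Then so is the product $|\kappa|\tilde\omega(\kappa)$. This product tends to $0$ at the origin, and it is therefore convex on the whole interval.

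(a) Take $s=1/2$ and $p=p_r+p_{1-r}$. Since $p_{1-r}(\theta)=p_r(1-\theta)$, the convex function $\omega$ is even, and hence nondecreasing in $|\kappa|$. By \eqref{eq:tent}, $F(\kappa)=|\kappa|\omega(\kappa)$, and the observation applies.

(b) Take $s=1/2$ and $p=p_r$, so that $\omega(0)^2=1/2$. By H\"older's inequality,
\[
\frac34=\int_0^1p_r^{1/3}\,d\theta\leq\omega(\kappa)^{2/3}\Big(\int_0^1\big[1+(\theta-\tfrac12)\kappa\big]\,d\theta\Big)^{2/3}=\omega(\kappa)^{2/3}.
\]
Thus $\omega(\kappa)^2\geq\frac{27}{32}\omega(0)^2$ for all $\kappa$. For $\kappa\neq0$, let $\tilde\omega(\kappa)$ be the infimum of $\omega(\kappa')$ over all $\kappa'\in(-2,2)$ that have the sign of $\kappa$ and satisfy $|\kappa'|\geq|\kappa|$. On each side of $0$, the function $\tilde\omega$ is nondecreasing in $|\kappa|$. It is also convex there, being a partial infimum of a convex function over a convex set. For any such $\kappa'$, the convexity of $\omega$ gives
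\[
\omega(\kappa)^2\leq\max\{\omega(0)^2,\omega(\kappa')^2\}\leq\frac{32}{27}\,\omega(\kappa')^2 .
\]
Hence $\frac{27}{32}\omega^2\leq\tilde\omega^2\leq\omega^2$. By \eqref{eq:tent} and the observation, $F(\kappa)=|\kappa|\tilde\omega(\kappa)$ has the required properties.

(c) Take $s=0$ and $p=p_r$. Then $\omega$ is nonincreasing, and $F(\kappa)=\max\{-\kappa,0\}\,\omega(\kappa)$ by \eqref{eq:tent}. This is a product of two nonnegative, convex, nonincreasing functions, so it is convex and nonincreasing.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp-Lieb inequality. \emph{Invent. Math.} 134, 1998.

\bibitem{BKL} P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem{Borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

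\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{Brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem{Caff90} L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation. \emph{Ann. of Math.} 131, 1990.

\bibitem{Caff00} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{CM} Z. Chebbi and M. Moakher. Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. \emph{Linear Algebra Appl.} 436, 2012.

\bibitem{CK} Y. Chen and B. Klartag. Preprint on the sharp thin-shell inequality, 2026. See the account in \cite[Section 1]{BKL}.

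\bibitem{Cordero} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 2002.

\bibitem{CEK} D. Cordero-Erausquin and B. Klartag. Moment measures. \emph{J. Funct. Anal.} 268, 2015.

\bibitem{EK} R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn-Minkowski inequality. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 13, 2014.

\bibitem{EH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.

\bibitem{FGP} M. Fathi, N. Gozlan, and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

\bibitem{Feldman} J. Feldman. Equivalence and perpendicularity of Gaussian processes. \emph{Pacific J. Math.} 8, 1958.

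\bibitem{Figalli} A. Figalli. \emph{The Monge-Amp\`ere Equation and Its Applications}. European Mathematical Society, 2017.

\bibitem{Hajek} J. H\'ajek. On a property of normal distributions of any stochastic process. \emph{Czechoslovak Math. J.} 8, 1958.

\bibitem{Hultgren} J. Hultgren. Coupled K\"ahler-Ricci solitons on toric Fano manifolds. \emph{Anal. PDE} 12, 2019.

\bibitem{HWN} J. Hultgren and D. Witt Nystr\"om. Coupled K\"ahler-Einstein metrics. \emph{Int. Math. Res. Not.}, 2019.

\bibitem{Klartag} B. Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{Kolesnikov} A. V. Kolesnikov. Convexity inequalities and optimal transport of infinite-dimensional measures. \emph{J. Math. Pures Appl.} 83, 2004.

\bibitem{Letwin} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

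\bibitem{MP} A. Marsiglietti and P. Pandey. On the equivalence of statistical distances for isotropic convex measures. arXiv:2112.09009, 2021.

\bibitem{MM} E. S. Meckes and M. W. Meckes. On the equivalence of modes of convergence for log-concave measures. arXiv:1312.3094, 2013.

\bibitem{Minh17} H. Q. Minh. Infinite-dimensional Log-Determinant divergences between positive definite trace class operators. \emph{Linear Algebra Appl.} 528, 2017.

\bibitem{Minh19} H. Q. Minh. Regularized divergences between covariance operators and Gaussian measures on Hilbert spaces. arXiv:1904.05352, 2019.

\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\end{thebibliography}

\end{document}
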